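# The Non-Bayesian Restless Multi-Armed Bandit: Minimax Strict Regret for Any Number of Identical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $N$ independent two-state Markov channels in each slot. The channels share an unknown transition matrix $\mathbf P$, and regret is measured against the best policy that knows the model. For $N=2,3$, Dai, Gai, Krishnamachari and Zhao obtained regret $O(G(n)\log n)$ after $n$ slots, where $G$ diverges arbitrarily slowly and the constants depend on $\mathbf P$. We construct a policy whose regret is at most $C(N+\sqrt n)$ for every $N$, every $\mathbf P$ and every $n$, with an absolute constant $C$. The bound has no logarithmic factor, does not depend on the mixing time, and does not require myopic sensing to be optimal. A matching lower bound shows that the minimax regret is of order $\min\{n,N+\sqrt n\}$. For each fixed ergodic $\mathbf P$, the same policy has bounded regret if $N\le3$ or the channels are positively correlated.

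## I. Introduction

In a restless multi-armed bandit (RMAB), every arm changes state whether or not it is played [2]. When only the played arm is observed, a good policy keeps moving between arms as its information ages. A learner should therefore be compared with the best dynamic policy for the true model. The shortfall is called strict regret.

Dai et al. [1] studied strict regret for opportunistic access to $N$ identical channels. For $N=2,3$, one of two myopic rules is always optimal, and they choose between the rules with a bandit algorithm. Their Theorem 1 bounds the regret by
$$Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4 .$$
The argument also covers positively correlated channels for any $N$. It gives no guarantee against the optimal policy for four or more negatively correlated channels, and the constants $Z_i$ are unbounded as $\mathbf P$ varies.

We remove both limitations and determine the worst-case regret up to an absolute constant, jointly in $N$ and $n$. The number of channels enters only through an additive term. Channels that are almost frozen or almost periodic are no harder than channels that mix quickly. In the setting of [1], our policy also replaces $G(n)\log n$ by a constant.

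## II. Related Work

### A. Bayesian MAB

With known parameters, the general RMAB is PSPACE-hard [3]. For identical two-state channels, Zhao, Krishnamachari and Liu [4] showed that myopic sensing depends only on the sign of the correlation, and that it is optimal for $N=2$. Ahmad et al. [5] proved optimality for $N=3$, and for all $N$ under positive correlation. They also gave a finite-horizon counterexample with four negatively correlated channels.

### B. Non-Bayesian MAB

Logarithmic regret for independent rewards goes back to Lai and Robbins [6]. For channel access, Filippi, Cappé and Garivier [7] obtained worst-case regret $O(n^{2/3}\log^{1/3}n)$, and logarithmic regret under a margin condition. They need known policy regions and transition probabilities bounded away from 0 and 1. Tekin and Liu [8] proved instance-dependent logarithmic bounds under further assumptions on the optimal policy. Barak et al. [9] recently obtained logarithmic regret against a myopic genie under a gap assumption.

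The closest worst-case result is the $\tilde O(\sqrt n)$ bound of Ortner et al. [10]. It allows non-identical arms, but its constant is exponential in $N$ and grows with the diameters and mixing times of the chains. Jung, Abeille and Tewari [11] studied the Bayesian regret of Thompson sampling. For a class of birth–death chains, Wang, Huang and Lui [12] replaced the exponential factor by a polynomial one involving the inverse spectral gap. None of these bounds is uniform in $\mathbf P$.

We use several standard ideas: Wald's sequential test, Doeblin's coupling, Le Cam's one-step estimator and two-point method, the simulation lemma [14], and variance bounds derived from the Bellman equation [15]. Bounded regret when optimal play is itself informative is familiar from structured bandits [13]. Lemma 1(b) is a variant of Lemma 3 of [5].

## III. An Approach Without a Finite List of Policies

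Under strong negative correlation we have no description of the optimal policy, so we estimate the model and plan with the estimate. The usual analysis multiplies the estimation error by the span of the value function, which diverges as the chain becomes periodic.

We count *misses* instead. A miss is a slot in which the sensed channel is busy although some channel is free. Minimizing misses is equivalent to maximizing reward, because no policy affects whether a free channel exists. We show that an extra observation is worth only a constant, and deduce that the optimal miss count has small span. We then show that the planned policy gathers enough information by itself to refine the estimate at the required rate.

## IV. Dynamic Spectrum Access under Unknown Models

There are $N\ge2$ independent chains $S_j(t)\in\{0,1\}$ with transition matrix $\mathbf P=(p_{ij})$. In slot $t$ the user senses channel $a_t$, and observes and earns $Y_t=S_{a_t}(t)$. The belief vector $\Omega(t)$ lists the conditional probabilities of state 1. The user knows neither $\mathbf P$ nor $\Omega(1)$.

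Let $V_m(\omega)$ be the optimal expected reward over $m$ slots from belief $\omega$ when the model is known. The regret is
$$R(\mathbf P,\Omega(1),n)=V_n(\Omega(1))-\mathbb E\sum_{t=1}^nY_t .$$

Put $\lambda=p_{11}-p_{01}$ and $\tau(x)=p_{01}+\lambda x$, applied coordinatewise to vectors. Let $\omega^{(a)}$ be $\omega$ with coordinate $a$ replaced by a Bernoulli$(\omega_a)$ variable. Then
$$V_m(\omega)=\max_aQ_m(\omega,a),\qquad Q_m(\omega,a)=\omega_a+\mathbb EV_{m-1}(\tau\omega^{(a)}).$$
The function $V_m$ is symmetric, and convex in each coordinate. The *gap* of slot $t$ is $V_{n-t+1}(\Omega(t))-Q_{n-t+1}(\Omega(t),a_t)\ge0$. By telescoping, the regret is the expected sum of the gaps. The *cost* of a set of slots is its contribution to this expectation.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

For $\lambda<0$, write
$$\theta=-\lambda,\qquad \epsilon=1-\theta=p_{00}+p_{11},\qquad \mu=\frac{p_{01}}{1+\theta},\qquad \Lambda=\min\{N,\epsilon^{-1/2}\}.$$
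A pair $(\mu,\theta)$ defines a transition matrix exactly when $\mu\in I(\theta)=[\frac{\theta}{1+\theta},\frac1{1+\theta}]$. In particular $|\mu-\frac12|\le\epsilon/2$. A *slip* is a transition that leaves the state unchanged. It has probability at most $\epsilon$.

The *record* lists, for each channel, its last observed state $s$ and the age $k\ge1$ of that observation. Define
$$q=\mu+\lambda^k(s-\mu),\qquad w=1-\lambda^k,\qquad u=\min\{1,\epsilon k\},\qquad v=q(1-q).$$
Thus $q$ is the channel's belief. A subscript $t$ refers to the channel sensed in slot $t$.

If $\theta\ge1/8$, then $\mu\in[1/9,8/9]$, all entries of $\mathbf P^2$ are at least $c\epsilon$, and
$$cu\le w\le2,\qquad v\le u,\qquad q-s=w(\mu-s), \tag{1}$$
$$cu\le\tau^k(x)\le1-cu\qquad(k\ge2,\ x\in[0,1]). \tag{2}$$
The bound on $v$ is a union bound over slips. Inequality (2) is immediate for even $k$, and follows for odd $k$ because the ranges of $\tau^k$ are nested.

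## V. Policy Construction

**Myopic rules.** Keep two lists of the channels. After each slot, in both lists, move the sensed channel to the front if it showed 1 and to the back otherwise. Then reverse the second list. Rule $\pi_i$ senses the front of list $i$.

An observation makes a belief extreme, and $\tau$ preserves or reverses order. Hence, once every channel has been sensed, $\pi_1$ is myopic for $\lambda\ge0$ and $\pi_2$ is myopic for $\lambda\le0$, whatever the earlier actions were [4], [5]. Rule $\pi_1$ stays after a 1, and $\pi_2$ stays after a 0.

**Score.** A *round* waits for a slot that follows a 1 and calls its reward $Y'$. It then waits for a later slot that follows a 0 and calls its reward $Y''$. It adds $Y'-Y''$ to the score $Z$, and the next round begins.

**Scanning.** Two separate copies of the following rule run on alternate slots. A copy *searches* channels $1,2,\dots,N,1,2,\dots$ until it sees a 1. It stays on that channel until it sees a 0, which we call an *exit*. It then starts a new search from channel 1.

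**Algorithm 1: Sensing policy**

Sense every channel once. Then, for $r=N,2N,4N,\dots$, run the following epoch and stop it after exactly $r^2$ slots.

1. Set $Z=0$. If the previous epoch recommended a rule, play that rule throughout, keeping score.
2. Otherwise, observe $r$ transitions of channel 1, and let $\check p_{01},\check p_{11}$ be the empirical transition probabilities. Raise a *flag* if at least $r/20$ transitions start from each state and $\check p_{01}-\check p_{11}\ge3/16$.
   - **No flag.** Keep score and play $\pi_1$, except that in each $Y''$ slot the user stays on the same channel. Once $Z$ reaches $r$ or $-r$, play $\pi_1$ or $\pi_2$ respectively, still keeping score.
   - **Flag and $N\le3$.** Play $\pi_2$, keeping score.
   - **Flag and $N\ge4$.** Run Algorithm 2.
3. At the end of the epoch, recommend $\pi_1$ if $Z\ge r^{3/2}$. Recommend $\pi_2$ if $Z\le-r^{3/2}$ and $N\le3$.

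Algorithm 2 uses absolute constants $K_0$ and $\epsilon_0\le1/200$, which are fixed in the Appendix. Put $\eta=r^{-2/5}$ and $K=2K_0N^2$. Tildes and hats denote quantities computed from the corresponding estimates.

**Algorithm 2: Planning**

1. Scan until the first copy has made $r$ exits. Let $\tilde\beta$ be $r$ divided by the number of its steps that followed one of its 1's. Form the *pilot estimate*
$$\tilde\mu=\frac{\check p_{01}}{1+\check p_{01}-\check p_{11}},\qquad \tilde\theta=\Big(\max\Big\{\frac1{64},\,1-\frac{\tilde\beta}{1-\tilde\mu}\Big\}\Big)^{1/2}.$$
Set $\hat\theta=\tilde\theta$, and let $\hat\mu$ be the projection of $\tilde\mu$ onto $I(\hat\theta)$.

2. For $j=0,1,\dots$, run the following *stage*.
   - Idle for $\lceil10/\tilde\epsilon\rceil$ slots: sense channel 1, and ignore these observations during the stage.
   - For $m=2^j\lceil r/\tilde\epsilon\rceil$ *active* slots, apply to the record a deterministic dynamic-programming policy that is optimal for horizon $m$ under $(\hat\mu,\hat\theta)$.
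   - With sums over these active slots, compute
$$\sigma_t=\frac{\tilde\epsilon k_t(\tilde q_t-\tilde\mu)}{\tilde\theta\tilde w_t},\qquad z_t=\binom1{\sigma_t},\qquad \Gamma=r\mathbf I+\sum\tilde w_tz_tz_t^\top,\qquad \hat\xi=\Gamma^{-1}\sum z_t(Y_t-\tilde q_t).$$
   Clip $\hat\xi$ to $[-\eta,\eta]^2$. Set $\hat\mu=\tilde\mu+\hat\xi_1$ and $\hat\theta=\max\{1/8,\tilde\theta+\tilde\epsilon\hat\xi_2\}$.
   - Let $\mathcal O$ be the set of active slots whose age $k_t$ is odd and at most $K$. If $\mathcal O\neq\emptyset$ and
$$\tilde\epsilon<\epsilon_0\quad\text{and}\quad\tilde\epsilon\le(4/9)^N, \tag{3}$$
   replace $\hat\mu$ by $\sum_{\mathcal O}(Y_t-\hat\lambda^{k_t}s_t)\big/\sum_{\mathcal O}(1-\hat\lambda^{k_t})$.
   - Project $\hat\mu$ onto $[\tilde\mu-\eta,\tilde\mu+\eta]$ and then onto $I(\hat\theta)$.

## VI. Regret Analysis

**Theorem 1.** *Algorithm 1 has the following properties.*

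*(a) There is an absolute constant $C$ such that, for all $N\ge2$, $\mathbf P$, $\Omega(1)$ and $n$,*
$$R(\mathbf P,\Omega(1),n)\le C\,(N+\sqrt n).$$

*(b) If $|\lambda|<1$, and either $N\le3$ or $\lambda\ge0$, then $\sup_nR(\mathbf P,\Omega(1),n)<\infty$.*

Besides standard martingale inequalities, we need one known fact and six lemmas.

**Fact 1** ([4], [5]). *If $\lambda\ge0$ or $N\le3$, sensing a channel of largest belief is optimal for every finite horizon and every belief vector.*

The first two lemmas bound the cost of a single action.

**Lemma 1.** *(a) Let $|\lambda|\le1/4$ and $\gamma=2|\lambda|/(1-2|\lambda|)\le1$. If $\omega_i\ge\omega_j$, then*
$$(1-\gamma)(\omega_i-\omega_j)\le Q_m(\omega,i)-Q_m(\omega,j)\le(1+\gamma)(\omega_i-\omega_j).$$
*In particular, myopic sensing is optimal.*

*(b) If $\lambda\ge0$, every gap is at most 1.*

*Proof.* (a) Suppose $V_{m-1}$ is $(1+\gamma)$-Lipschitz in the sup norm. Vary $\omega_a$ and the other coordinates separately. This shows that $Q_m(\omega,a)-\omega_a$ has Lipschitz constant at most $2|\lambda|(1+\gamma)=\gamma$. By induction both statements hold for all $m$. Now use $Q_m(\omega,j)=Q_m(\omega',i)$, where $\omega'$ has coordinates $i$ and $j$ exchanged.

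(b) Let $W_m(x)$ be the reward of $\pi_1$ from a list with beliefs $x$, sorted or not. Let $\rho x=(x_2,\dots,x_N,x_1)$. We claim that
$$W_{m-1}(\tau\rho x)\le W_m(x)\le1+W_{m-1}(\tau x).$$
This is clear for $m=1$. All terms are affine in $x_1$. The left inequality is an equality at $x_1=0$, and the right one at $x_1=1$. The two remaining cases follow from the induction hypothesis, which gives
$$W_{m-1}(\rho y)\le1+W_{m-2}(\tau\rho y)\le1+W_{m-1}(y).$$
Fact 1 and convexity now give $V_m(\omega)\le1+V_{m-1}(\tau\omega)\le1+Q_m(\omega,a)$. ∎

**Lemma 2.** *Let $\theta\ge1/8$.*

*(a) Suppose $\epsilon>0$ and, for each $j$, Bernoulli variables $S_j,S'_j$ with means $\omega_j,\omega'_j$ can be coupled so that $\mathbb P(S_j\ne S'_j\mid S'_j)\le\delta$. Then $V_m(\omega)\ge V_m(\omega')-C\delta/\epsilon$.*

*(b) $\mathbb EV_m(\omega^{(a)})\le V_m(\omega)+C$ for all $\omega$ and $a$.*

*(c) Every gap is at most $C$.*

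*Proof.* (a) Let each real chain $S_j$ and virtual chain $S'_j$ move independently until they meet, and together afterwards. Run the policy that is optimal for the virtual system. The real user can implement it: on sensing $S_j(t)$, it draws $S'_j(t)$ from its conditional law given $S_j(t)$ and the pairs obtained so far.

The actions are functions of the virtual trajectories. Given those trajectories, a disagreement in slot $t$ requires an initial disagreement, followed by one prescribed path of the independent chain. Its probability is at most $\delta(1-c\epsilon)^{\lfloor(t-1)/2\rfloor}$. Sum over $t$.

(b) Two transitions change a state with probability at most $2\epsilon$. So (a) gives $V_m(\tau^2x)\ge V_m(x)-C$ for all $x$. Sensing $a$ and then idling for one slot yields
$$V_m(\omega)+2\ge V_{m+2}(\omega)\ge\mathbb EV_m(\tau^2\omega^{(a)})\ge\mathbb EV_m(\omega^{(a)})-C .$$
The case $\epsilon=0$ follows by continuity.

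(c) By convexity and (b), every $a$ satisfies
$$V_{m-1}(\tau\omega)\le Q_m(\omega,a)\le1+\mathbb EV_{m-1}((\tau\omega)^{(a)})\le V_{m-1}(\tau\omega)+C.\qquad∎$$

**Lemma 3.** *Let $\theta\ge1/8$. From any initial state, scanning for $m$ slots gives at most $C(\epsilon m+\Lambda)$ expected misses.*

*Proof.* Consider one copy, whose steps follow $\mathbf P^2$. At a miss, some channel is in state 1. At any given later step it is in state 1 with probability at least $\mu$. A search therefore ends within $N$ steps of any miss with probability at least $1/9$, and has at most $CN$ expected misses.

If $N>\epsilon^{-1/2}$, then after its first $\epsilon^{-1/2}+1$ steps a search meets only channels that it has not sensed for $\epsilon^{-1/2}$ steps. By (2), each is in state 1 with probability at least $c\sqrt\epsilon$. Thus in all cases a search has at most $C\Lambda$ expected misses, from any state.

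Each step is an exit with conditional probability at most $2\epsilon$. The searches begun in the first $1/\epsilon$ steps therefore contribute at most $C\Lambda$.

For a step $t>1/\epsilon$, let $X_j$ be the state of channel $j$ at step $t+j$. These variables are independent, with means at least $c$. Let $J$ be the position of their second 1, with $J=\infty$ if there is none. Given all states before step $t$, an exit at $t$ is independent of the other channels. Among those other channels the ensuing search finds a 1 by position $J$, and a failed first lap is followed by at most $CN$ expected misses. Step $t$ thus contributes at most $C\epsilon\,\mathbb E\min\{J,N\}\le C\epsilon$. ∎

Let $B_m(\omega)=\mathbb E\sum_{t\le m}\max_jS_j(t)$, which is affine in each coordinate. The least expected number of misses is $U_m=B_m-V_m$. It is nondecreasing in $m$ and concave in each coordinate. Put $\underline U_m=\min_\omega U_m(\omega)$.

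**Lemma 4.** *Let $\theta\ge1/8$. For all $m$ and $\omega$, $U_m(\omega)-\underline U_m\le H$, where $H=C\Lambda$.*

*Proof.* For $\epsilon=0$ this is Lemma 3. Otherwise fix a bound on $m$, and let $h<\infty$ be the largest value of $U_m(\omega)-\underline U_m$ up to that bound. Write $\boldsymbol\mu=(\mu,\dots,\mu)$ and $b=\lceil C_1\Lambda/\epsilon\rceil$, with $C_1$ a large absolute constant.

*Mixing.* We first show that, for every $x$,
$$|U_m(\tau^bx)-U_m(\boldsymbol\mu)|\le C+h/8. \tag{4}$$
The coordinates of $\tau^bx$ are within $e^{-C_1\Lambda}$ of $\mu$, so they lie in $[1/18,17/18]$.

If $\Lambda=N$, concavity bounds the slope of $U_m$ in each coordinate on this interval by $18h$. Also $18Ne^{-C_1N}\le1/8$, which gives (4).

If $\Lambda=\epsilon^{-1/2}$, then $e^{-C_1\Lambda}\le\epsilon$. Lemma 2(a), used in both directions, bounds the change in $V_m$ by $C$. The change in $B_m$ is at most $\sum_{t\ge0}N(17/18)^{N-1}\epsilon\theta^t\le C$. This proves (4).

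Scan for $b$ slots and discard the observations. Lemma 3 and (4) give
$$U_m(\omega)\le U_m(\boldsymbol\mu)+C\Lambda+h/8. \tag{5}$$

*A window in which few channels are sensed.* Let $J$ be a large integer, chosen below. The constants $C$ do not depend on it. Suppose $m>3Jb$, and run an optimal policy from $\omega$. Compare it with the policy that scans for $3Jb$ slots and then acts optimally. This shows that its first $3Jb$ slots contain at most $CJ\Lambda+h$ expected misses. So one of the first $J$ windows of length $3b$ contains at most $C\Lambda+h/J$.

Let $M$ be the number of distinct channels sensed in the last third of this window. We claim that
$$\mathbb EM\le C\Lambda+Ch/J. \tag{6}$$
This is trivial if $\Lambda=N$. Otherwise $b\le CN^3$, and the last two thirds contain at most $2b(17/18)^N\le C$ expected slots with all channels busy. They therefore contain at most $C\Lambda+h/J$ expected observed zeros.

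Suppose a channel counted by $M$ shows no zero in these two thirds. Its ages at its sensing times there sum to at least $b$, where the age of a channel never sensed before is counted from slot 1. By (1) and (2), the conditional probabilities of a zero at these times sum to at least $c$. Thus $M$ is at most the number of zeros plus $C$ times the sum of their conditional probabilities. This proves (6).

*Removing the information.* Let $t^*$ be the first slot after the window. Reveal to the policy the full state $S(t^*-b)$. Whenever it first senses a channel in the last third, also reveal that channel's trajectory through $t^*$.

The belief about $S(t^*)$ then starts at $\tau^bS(t^*-b)$ and undergoes $M$ single-coordinate revelations, each chosen from past information. By Lemma 2(b), each lowers the expected value of $U_{m'}$ by at most $C$, where $m'=m-t^*+1$. Hence
$$U_m(\omega)\ge\mathbb EU_{m'}(\tau^bS(t^*-b))-C\,\mathbb EM .$$
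Scanning and stationarity give $U_m(\boldsymbol\mu)\le CJ\Lambda+U_{m'}(\boldsymbol\mu)$. With (4) and (6), we obtain
$$U_m(\omega)\ge U_m(\boldsymbol\mu)-CJ\Lambda-h/8-Ch/J .$$
For $m\le3Jb$ this holds directly by Lemma 3. Choose $J$ so that $C/J\le1/4$. Together with (5), this gives $h\le CJ\Lambda+h/2$. ∎

Lemmas 3 and 4 give
$$U_m(\omega)-\underline U_{m-L}\le C(\epsilon L+\Lambda). \tag{7}$$
In particular, (7) bounds the expected misses of an optimal policy over any $L$ consecutive slots.

They also convert misses into cost. Suppose a procedure has $X$ expected misses in $m$ slots, of which $X'$ occur in its first $m'$ slots. By telescoping, these $m'$ slots cost at most $X'-\underline U_{m'}+H$. Also $X\ge X'+\underline U_{m-m'}$ and $\underline U_m\le\underline U_{m'}+\underline U_{m-m'}+H$. So, even if the epoch or the horizon cuts the procedure short,
$$\text{cost}\le X-\underline U_m+2H. \tag{8}$$

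The last two lemmas concern a stage of Algorithm 2, so $N\ge4$. Assume $\theta\ge1/8$, and define the pilot error
$$\xi=\Big(\mu-\tilde\mu,\ \frac{\theta-\tilde\theta}{\tilde\epsilon}\Big).$$
We condition on a history in which $\|\xi\|_\infty\le\eta$. We take $r$ larger than an absolute constant, and $o(1)$ tends to zero as $r\to\infty$, uniformly in everything else. Since $\tilde\beta\ge1/r$,
$$\epsilon=(1+o(1))\tilde\epsilon\ge c/r,\qquad H\le C\sqrt r,\qquad N\le r\le C\epsilon m .$$
We enlarge $H$ so that it also serves for the estimated model. Put
$$d_\mu=|\hat\mu-\mu|,\qquad d_\theta=\frac{|\hat\theta-\theta|}{\epsilon},\qquad \kappa=1-\frac{5\mu}6,\qquad \chi=\min\Big\{N,\,1+\frac{\kappa^N}{\epsilon}\Big\}.$$
Projection onto $I(\hat\theta)$ adds at most $\epsilon d_\theta$ to the error in $\mu$. The projections ensure that $d_\theta\le C\eta$ and $d_\mu\le C\min\{\eta,\epsilon\}$.

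**Lemma 5.** *Given the history before a stage, its active slots satisfy the following.*

*(a) From any record, $L$ consecutive slots contain at most $C(\epsilon L+\Lambda)+o(1)L$ expected misses.*

*(b) $\mathbb E\sum w_t\le C(\epsilon+\kappa^N)m$ and $\mathbb E\sum u_t\le C\chi\epsilon m$.*

*(c) The expected number $X$ of misses satisfies*
$$X-\underline U_m\le H+Cm\big[\Lambda\chi\epsilon(d_\mu+d_\theta)+N\kappa^Nd_\mu\big].$$

*Proof.* The mean value theorem, (1) and (2) give
$$|q-\hat q|\le wd_\mu+Cud_\theta\le\Delta w+Cvd_\theta,\qquad\Delta:=C(d_\mu+\epsilon d_\theta). \tag{9}$$
The conditional probability of a miss on sensing $a$ is
$$\ell=(1-\omega_a)f(\omega),\qquad f(\omega)=1-\prod_{j\ne a}(1-\omega_j).$$
The function $f$ is increasing, and $f(x\omega)\ge xf(\omega)$ for $x\in[0,1]$. For ages at least 2, (2) and (9) give $q\le C\hat q$ and $1-q\le C(1-\hat q)$. At most one channel has age 1, and for it $|q-\hat q|\le C\epsilon$. Therefore
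$$\ell\le C(\hat\ell+\epsilon). \tag{10}$$

(a) Number the active slots $1,\dots,m$. Let $F_t$ be $\hat U_{m-t+1}$ at the current record. Let $D_t$ be the value of $F_{t+1}$ when $Y_t=1$ minus its value when $Y_t=0$, so that $|D_t|\le H$. For any policy, the Bellman equation gives
$$F_{t+1}-F_t\ge-\hat\ell_t+D_t(Y_t-\hat q_t), \tag{11}$$
with equality for the planned policy.

Put $h_t=F_t-\min\hat U_{m-t+1}\in[0,H]$ and $e_t=\min\hat U_{m-t+1}-\min\hat U_{m-t}\ge0$. The concave quadratic $\phi(h)=h-h^2/(4H)$ has derivative in $[1/2,1]$ on $[0,H]$. Under the planned policy, given the past,
$$\mathbb E\,\phi(h_{t+1})-\phi(h_t)\le-\frac{\hat\ell_t}2+e_t+|D_t|\,|q_t-\hat q_t|-\frac{D_t^2v_t}{4H}.$$
By (9) and completing the square, the last two terms total at most $H\Delta w_t+CHd_\theta^2v_t$. This is $o(1)w_t$, because $H\Delta\le C\sqrt\eta$ and $H\eta^2\le Cr^{-3/10}$. Sum over $L$ slots and apply (7) to $\sum e_t$:
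$$\mathbb E\sum\hat\ell_t\le C(\epsilon L+\Lambda)+o(1)\,\mathbb E\sum w_t. \tag{12}$$
Now (a) follows from (10).

(b) Because of the idle slots, $\mathbb P(S_j(t)=0)\le1-0.9\mu$ in every active slot. The expected number of observed zeros is thus at most $X+\kappa^Nm$.

A slot with $s_t=1$ shows 0 with probability $(1-\mu)w_t$. The number of slots with $s_t=0$ is at most $N$ plus the number of zeros. Hence
$$\mathbb E\sum w_t\le C(X+\kappa^Nm+N).$$
Combining this with (10) and (12) proves the first bound. The second follows from $u\le Cw$ and the pathwise bound $\sum u_t\le N(1+\epsilon m)$.

The policy that is optimal for the true model from the same record has $X^*\le C\epsilon m$ expected misses, by Lemma 3. So it also satisfies (b).

(c) By (9), there is a vector $\omega'$ between $\omega$ and $\hat\omega$ with $|\omega'_j-\omega_j|\le Cd_\theta\omega_j$ and $|\hat\omega_j-\omega'_j|\le2\Delta$ for all $j$. Use the scaling property of $f$ from $\omega$ to $\omega'$, and its partial derivatives from $\omega'$ to $\hat\omega$. This gives
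$$|\ell-\hat\ell|\le|q-\hat q|+Cd_\theta\ell+2\Delta\sum_j\prod_{i\ne j}(1-\omega_i+C\eta).$$
The channels are independent given the current history, and also given the history before the stage. Under any policy, each product therefore has expectation
$$\prod_{i\ne j}\big(\mathbb P(S_i(t)=0)+C\eta\big)\le\kappa^{N-1}.$$

Sum (11), as an equality for the planned policy and as an inequality for the true optimal policy. Both start from the same $F_1$. Subtracting, and using (9), (b) and the last two displays, we get
$$X-X^*\le CHm\big[(\epsilon+\kappa^N)d_\mu+\chi\epsilon d_\theta\big]+Cd_\theta(X+X^*)+CN\kappa^N\Delta m .$$
Finally, $Cd_\theta\le1/2$, $X^*\le C\epsilon m$, $N\kappa^N\le C$ and $X^*\le\underline U_m+H$. ∎

**Lemma 6.** *Put $\Xi=1+r\|\xi\|^2+r\xi_1^2/\epsilon$. Given the pilot, the estimate used in a stage with $m$ active slots satisfies*
$$\mathbb E(d_\mu+d_\theta)\le C\,\Xi\sqrt{\frac{\chi}{\epsilon m}},\qquad N\kappa^N\,\mathbb Ed_\mu\le\frac{C\,\Xi}{\sqrt m}.$$

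*Proof.* In stage 0, $m$ is of order $r/\epsilon$, $d_\theta\le C\Xi/\sqrt r$ and $d_\mu\le C\Xi\sqrt{\epsilon/r}$. Both bounds follow. Stage lengths double, so it remains to treat the estimate produced by a completed stage of length $m\le r^2$.

We have $|\sigma_t|\le1$. Near the pilot, $\tilde\epsilon\,\partial_\mu\partial_\theta q$ and $\tilde\epsilon^2\partial_\theta^2q$ are $O(u)$, and $\partial_\mu^2q=0$. Taylor's formula gives
$$q_t=\tilde q_t+\tilde w_t(z_t^\top\xi+\zeta_t),\qquad|\zeta_t|\le C\|\xi\|^2 .$$
So, before clipping,
$$\hat\xi-\xi=\Gamma^{-1}\Big[\sum z_t(Y_t-q_t)-r\xi+\sum\tilde w_tz_t\zeta_t\Big].$$
Appendix A proves that
$$\mathbb P(\Gamma\succeq c\epsilon m\,\mathbf I)\ge1-C\chi/(\epsilon m). \tag{13}$$
On this event, the three terms contribute as follows.

- The martingale contributes at most $C\sqrt{\chi/(\epsilon m)}$ in expectation, by Lemma 5(b).
- The second term contributes at most $Cr\|\xi\|/(\epsilon m)\le C\Xi/\sqrt{\epsilon m}$.
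- By Cauchy–Schwarz, the third contributes at most $C(\sum\tilde w_t\zeta_t^2/(\epsilon m))^{1/2}\le C\|\xi\|^2/\sqrt\epsilon$. This is at most $C\Xi/\sqrt{\epsilon m}$, since $m\le r^2$.

Off the event, the clipped error is bounded. This proves the first bound for $d_\theta$, and also for $d_\mu$ when (3) fails.

When (3) fails, the second bound follows from the first. Indeed, either $\tilde\epsilon\ge\epsilon_0$, or else $\kappa\le0.6$ and $\tilde\epsilon^{-1/2}<(3/2)^N$. In both cases $N^{3/2}\kappa^N\epsilon^{-1/2}\le C$.

Now assume (3). Appendix B proves that
$$\mathbb P(|\mathcal O|<m_0)\le e^{-cm_0},\qquad m_0=c\,(0.48)^N\epsilon m/N. \tag{14}$$
For odd $k$ we have $1-\hat\lambda^k\ge1$. So, when $\mathcal O\ne\emptyset$,
$$d_\mu\le\frac1{|\mathcal O|}\Big|\sum_{\mathcal O}(Y_t-q_t)\Big|+(K+1)\epsilon d_\theta .$$
Membership in $\mathcal O$ is known before $Y_t$ is seen, and each summand has conditional variance at most $K\epsilon$. Apply Doob's inequality on dyadic ranges of $|\mathcal O|$. On $\{|\mathcal O|\ge m_0\}$, the first term then contributes at most $C\sqrt{K\epsilon/m_0}$ in expectation. The complement contributes at most $C\epsilon e^{-cm_0}\le C\epsilon/\sqrt{m_0}$.

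Since $0.48^{-1/2}<3/2$, we obtain $\mathbb Ed_\mu\le C\Xi(3/2)^N/\sqrt m$. Both bounds follow, because $(3/2)^N\le\tilde\epsilon^{-1/2}$ and $\kappa\le0.6$. ∎

**Proof of Theorem 1.** (a) By Lemmas 1 and 2, all gaps are at most $C$. So the initialization costs at most $CN$. The epochs begun by slot $n$ have $r\le\max\{N,2\sqrt n\}$. It therefore suffices to show that an epoch costs at most $Cr$, and we may assume that $r$ is large.

*Recommendations.* All beliefs after the first slot lie between $p_{01}$ and $p_{11}$. Write the score increment as $(Y'-p)+(p-Y'')$, with $p=p_{01}$ in rounds of $\pi_2$ and $p=p_{11}$ in other rounds. Each term has conditional mean zero or of the sign of $\lambda$.

By Azuma's inequality, a rule of the wrong sign is recommended with probability at most $Ce^{-cr}$. This adds at most $C$ to the cost of the next epoch. A correctly recommended rule has zero gaps by Fact 1. If $\lambda=0$, all gaps after the first slot vanish.

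*The flag.* Observing channel 1 costs at most $Cr$. If $\lambda>-1/8$, Hoeffding's inequality bounds the probability of a flag by $Ce^{-cr}$. If $\lambda\le-1/4$, the channel changes state with probability at least $1/4$ in each slot, and the flag is raised with probability at least $1-Ce^{-cr}$.

We may thus assume that $\lambda\ge-1/4$ in the unflagged branch and $\theta\ge1/8$ in the flagged branches. The flagged branch with $N\le3$ then costs nothing.

*No flag.* Lemma 1 bounds each gap by $4|\lambda|$. Until $|Z|=r$, the score is a random walk whose steps are differences of independent Bernoulli$(p_{11})$ and Bernoulli$(p_{01})$ variables. By Wald's identity, this takes at most $r/|\lambda|$ rounds on average. By the gambler's ruin formula, the walk ends on the wrong side with probability at most $(1-|\lambda|)^r$. That error costs at most $4|\lambda|r^2e^{-|\lambda|r}\le Cr$.

Each of these rounds costs at most $C|\lambda|$. For $\lambda>0$, only its $Y''$ slot can have a positive gap. For $\lambda<0$, a slot following a 0 has all beliefs in $[(1-\theta)p_{01},p_{01}]$. Its gap is at most $2\theta p_{01}$, and it shows 1 with probability at least $3p_{01}/4$. Waiting for a 1 therefore costs at most $C\theta$. Waiting for a 0 is symmetric, with $p_{10}$ in place of $p_{01}$. The branch costs at most $Cr$ in total.

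*The scan in Algorithm 2.* At each step, the first copy's observation changes with probability at least $c\epsilon$. Except with probability $e^{-cr}$, the scan thus occupies at most $\min\{r^2,Cr/\epsilon\}$ slots. By Lemma 3 it has at most $Cr$ expected misses. By telescoping and monotonicity of $U_m$ in $m$, its cost exceeds this by at most $H\le Cr$. If $\epsilon=0$, there is no exit and we are done.

*The pilot.* The steps of the first copy that follow a 1 are independent trials with exit probability $\beta=(1-\mu)(1-\theta^2)$. So $\beta/\tilde\beta$ is an average of $r$ geometric variables scaled to have mean 1. These have uniformly exponential tails. Each $\check p_{s1}$ averages at least $r/20$ Bernoulli variables of variance at most $\epsilon$.

Let $\mathcal A$ be the event that a pilot is formed. The maximal forms of the Bernstein and Doob inequalities give
$$\mathbb P(\mathcal A,\ \|\xi\|>x)\le Ce^{-crx^2}\quad(0\le x\le1),\qquad\mathbb E[\xi_1^2;\mathcal A]\le C\epsilon/r .$$
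Pilots with $\|\xi\|_\infty>\eta$ therefore cost at most $Cr^2e^{-cr^{1/5}}\le C$. Over the remaining pilots, $\Xi$ has expectation at most $C$.

*The stages.* We have $\Lambda\chi^{3/2}\sqrt\epsilon\le C$. If $\kappa^N\le\epsilon$, this holds because $\chi\le2$. Otherwise it holds because $\Lambda,\chi\le N\le C\log(e/\epsilon)$.

By (8) and Lemmas 5 and 6, a stage with its idle slots costs at most $C(1/\epsilon+\Xi\sqrt m)$. The lengths $m$ double and are at most $Cr^2$, so $\sum\sqrt m\le Cr$. There are at most $C+\log_2^+(\epsilon r)$ stages and $\epsilon r\ge c$, so the terms $1/\epsilon$ also sum to at most $Cr$. This proves (a).

(b) Constants may now depend on $\mathbf P$ and $N$. The case $\lambda=0$ was noted above. If $p_{01}=0$ or $p_{11}=1$, all channels are absorbed in a common state in finite mean time, so every policy has bounded regret.

In the remaining cases, under any action, a 0 is followed by a 1 and a 1 by a 0 with probability at least $c$. Round lengths thus have exponential tails. By the estimates in (a), the correct rule is played throughout the second half of an epoch, except with probability $Ce^{-cr}$.

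Under the correct rule, each round after the first has drift of magnitude at least $c$.

- If $\lambda>0$, then $Y'$ has mean $p_{11}$, and $Y''$ has conditional mean at most $\tau(p_{11})<p_{11}$.
- If $\lambda<0$, then $Y''$ has mean $p_{01}$. The $Y'$ slot follows observations $0,1$ on one channel, so in the preceding slot all other channels had age at least 2. By (2), whose constant may now depend on $\mathbf P$, the conditional mean of $Y'$ is at most $p_{01}-c$.

Hence, except with probability $Ce^{-cr}$, the final score has the correct sign and magnitude at least $cr^2$. For large $r$ the correct rule is then recommended, and the next epoch has zero gaps. The series $\sum_rr^2e^{-cr}$ converges, which proves (b). ∎

**Remark 1.** For $N=2,3$, Algorithm 2 is never called, and the policy needs only two lists and a few counters. For $N\ge4$, the planning step is a finite dynamic program whose size can be exponential in $N$. We make no claim of computational efficiency there, and we have not optimized $C$.

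**Remark 2.** The benchmark $V_n$ is the optimum for the exact horizon $n$. Theorem 1 therefore also bounds the regret against the myopic policy and against any average-reward optimal policy.

## VII. Examples and a Matching Lower Bound

Two examples show that neither term in Theorem 1(a) can be reduced.

**Theorem 2.** *For every $N\ge2$, $n\ge1$ and every learning policy, there are $\mathbf P$ and $\Omega(1)$ with*
$$R(\mathbf P,\Omega(1),n)\ge c\min\{n,\,N+\sqrt n\}.$$

*Proof.* *Frozen channels.* Let $\mathbf P$ be the identity matrix, and let $\Omega(1)$ be a uniformly chosen unit vector. The genie earns $n$. The learner has found the free channel by slot $t$ with probability at most $t/N$. Its average regret is therefore at least $\frac12\min\{n,\lfloor N/2\rfloor\}$.

*Weakly correlated channels.* Let $n\ge2$ and $\delta=1/(8\sqrt n)$. Take $\Omega(1)=(\frac12,\dots,\frac12)$ and the two models
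$$p_{11}=\frac{1\pm\delta}2,\qquad p_{01}=\frac{1\mp\delta}2 .$$
In slot $t\ge2$, the belief of the channel just sensed is at distance $\delta/2$ from $1/2$. All other beliefs are within $\delta^2/2$ of $1/2$.

Let $A_t$ be the event that the user stays after a 1 or moves after a 0. By Lemma 1(a), the gap is at least $\delta/4$ off $A_t$ in the first model, and at least $\delta/4$ on $A_t$ in the second.

The relative entropy between the two laws of the history is at most $5n\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two regrets thus sum to at least $3(n-1)\delta/16\ge c\sqrt n$.

Take the larger of the two bounds. ∎

The second example applies even if the learner knows $\Omega(1)$. It also shows that no policy can have a bound of the form in [1] with constants independent of $\mathbf P$.

## VIII. Conclusion

For $N$ identical two-state channels with unknown dynamics, the minimax strict regret is $\Theta(\min\{n,N+\sqrt n\})$. One policy attains this rate at all horizons. It also has bounded regret on every ergodic instance with at most three channels or with positive correlation.

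We have not shown bounded regret for every negatively correlated instance with $N\ge4$. We also leave open whether the minimax rate can be attained with computation polynomial in $N$.

## Appendix: Information Gathered by the Planned Policy

We use the setting of Lemmas 5 and 6. The constant $K_0$ is chosen first, then $\epsilon_0$ small enough, and then the lower bound on $r$.

### A. Proof of (13)

Since $\Gamma\succeq r\mathbf I$, we may assume that $\epsilon m/r$ exceeds a large constant. Then $N$ is an arbitrarily small fraction of $\epsilon m$.

It suffices to find two classes of slots, each of total weight $\sum\tilde w_t\ge c\epsilon m$, whose values of $\sigma_t$ are separated by a positive constant. The weights $\tilde w_t$ and $w_t$ agree up to a constant factor.

**Case $\tilde\epsilon\ge\epsilon_0$.** Consider the policy that senses channel 1 in odd slots. In even slots it stays after a 0 and moves to channel 2 after a 1. Under the estimated model in stationarity, it earns $2\hat\mu+\hat\theta\hat\mu(1-\hat\mu)$ per pair of slots.

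By Lemma 2(a), the estimated value functions have span at most $C$. So, under the estimated model and from any record, the planned policy earns at least $L(\hat\mu+c)-C$ in its next $L$ slots. For a large constant $L$, with probability at least $c$, one of these slots has $\hat q_t-\hat\mu\ge c$. Such a slot has $\sigma_t\ge c_1$, for an absolute $c_1>0$. Passing to the true model changes this probability by at most $CL\eta=o(1)$.

Choose a constant $k_1$ such that $|\sigma_t|\le c_1/2$ whenever $k_t>k_1$. Call a slot *favorable* if $s_t=1$ with $k_t$ even, or $s_t=0$ with $k_t$ odd. All other slots have $\sigma_t<0$.

Consider the observation pattern $1,0,1,\dots,1$ of length $2k_1+1$. As long as the slots are favorable, each prescribed observation has conditional probability at least $c$. For a 1, the probability is at least $\mu$. A prescribed 0 follows a 1, so a favorable slot then has age at least 2 and (2) applies. If the pattern is completed, then in the next slot every channel sensed during it is unfavorable, and all others have age above $k_1$. So with probability at least $c$, any $2k_1+2$ consecutive slots include one with $\sigma_t\le c_1/2$.

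Every slot has weight at least $c$. Azuma's inequality over blocks gives $cm$ slots of each class, except with probability $Ce^{-cm}$.

**Case $\tilde\epsilon<\epsilon_0$.** The first class consists of slots with $s_t=1$ and even $k_t\le1/(10\epsilon)$. In it,
$$\sigma_t\ge(1-\tilde\mu)\tilde\theta^{k_t-1}\ge0.4 .$$
The second class consists of slots with $s_t=0$. In it, $\sigma_t\le\tilde\mu\tilde\epsilon k_t\tilde\theta^{k_t-1}\le1/4$.

Take blocks of length $L=\lceil C_2/\epsilon\rceil$. Given the past, a block has at most $0.51^NL+C/\epsilon$ expected slots with all channels busy. Add the misses from Lemma 5(a). For $C_2$ large and $\epsilon_0$ small, the block has at most $(0.51^N+10^{-4})L$ expected zeros. By Azuma's inequality, except with probability $Ce^{-c\epsilon m}$,
$$\max\Big\{\sum(1-Y_t),\ \sum(1-q_t)\Big\}\le(0.51^N+2\cdot10^{-4})\,m\le0.07\,m .$$
On this event we count the slots outside the first class.

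- At most $0.07m+N$ have $s_t=0$.
- Those with $s_t=1$ and odd age have $1-q_t\ge0.49$, so there are at most $0.15m$ of them.
- Those with $s_t=1$ and even age above $1/(10\epsilon)$ number at most $m/100$. For $N\le20$, use the pathwise bound $N(1+10\epsilon m)$. For $N>20$, use $1-q_t\ge1/25$ and the first inequality in the last display.

The first class thus contains at least $m/2$ slots, and has weight at least $c\epsilon m$.

Let $W_s=\sum_{t:s_t=s}w_t$. Telescoping channel by channel gives $\sum(Y_t-s_t)\ge-N$. By (1),
$$\mu W_0\ge(1-\mu)W_1-N-\sum(Y_t-q_t).$$
By Lemma 5(b), the last sum has second moment at most $C\chi\epsilon m$. Chebyshev's inequality gives $W_0\ge c\epsilon m$, except with probability $C\chi/(\epsilon m)$. ∎

### B. Proof of (14)

Under (3), $N\le C\log(1/\epsilon)$. So $NK\epsilon$ is as small as we wish when $\epsilon_0$ is small. We show that, given the past, a block of $\lceil13/\epsilon\rceil$ active slots meets $\mathcal O$ with probability at least $c\,(0.48)^N/N$. The Chernoff bound for adapted indicators then gives (14).

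At the slot $t_0$ lying $\lceil10/\epsilon\rceil$ slots into the block, all channels are in state 0 with probability at least $0.48^N$. Condition on this event and on the history through $t_0$. Let $a_t$ be the actions that the planned policy would take if no further slip occurred. Consider the slots
$$t=t_0+3,\ t_0+5,\ \dots\ \le t_0+\frac1{N\epsilon}.$$

Suppose $a_t=a_{t-1}$ for one such $t$. With probability at least $c$ there is no slip up to $t$, and slot $t$ then has age 1.

Otherwise, let $E_t$ be the event that there is exactly one slip between $t_0$ and $t+K$, and that channel $j=a_t$ makes it on entering slot $t-1$ or slot $t$. These events are disjoint, and
$$\mathbb P(E_t)\ge(p_{11}+p_{00})(1-\epsilon)^{1/\epsilon+NK}\ge c\epsilon .$$
Their union has probability at least $c/N$.

On $E_t$ the observations before $t$ are unchanged, so $j$ is sensed at $t$. In slots $t+1,t+3,\dots$ up to $t+K$, it is the only free channel. We claim that it is sensed in one of these slots. The first such slot then has odd age at most $K$, as required.

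Suppose not. Split slots $t+1,\dots,t+K$ into $N$ windows of length $2K_0N$. At most $N-1$ of them contain a first visit to a channel since $t$. So some window uses only channels from the set $\mathcal J\ni j$ of channels sensed between $t$ and its start.

Consider the estimated model, given the record at the start of this window. With probability at least $1-NK\hat\epsilon\ge1/2$, no channel of $\mathcal J$ slips between its last observation and the end of the window. On that event the deterministic planned policy sees the same observations and takes the same actions as on $E_t$. It therefore misses in every second slot.

Its expected number of misses in the window, under the estimated model, is thus at least $K_0N/2$. But (7), applied to that model, bounds this number by $C(\hat\epsilon K+N)\le CN$, with $C$ independent of $K_0$. Choosing an integer $K_0>2C$ gives a contradiction. ∎
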